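# A Short Proof that KWIK-Rmax Is PAC-MDP with Sample-Based Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Walsh, Goschin, and Littman (2010) showed that the KWIK-Rmax algorithm remains sample efficient when a sample-based planner chooses its actions, so that neither its sample complexity nor its computation has to scale with the number of states. Their argument adapts the standard PAC-MDP analysis, which uses an auxiliary MDP, a simulation lemma, a truncated horizon, and a concentration bound. We prove the same theorem with none of these. The agent's loss, beyond a fixed allowance for model and planning error, obeys a one-step recursion. Summing the recursion bounds the expected number of mistakes made while the learner is working correctly, and Markov's inequality finishes the proof. A few optional lines sharpen the bound, removing a logarithmic factor present in the standard analysis.

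## Introduction

A model-based reinforcement-learning (RL) agent in a large domain must both learn a model and plan with it. The "Knows What It Knows" or KWIK framework (Li, Littman, and Walsh 2008) handles the first task for many compact representations. Sample-based planners such as Sparse Sampling (Kearns, Mansour, and Ng 2002) handle the second in time independent of the number of states. Theorem 1 of Walsh, Goschin, and Littman (2010) says that the two can be combined: the KWIK-Rmax algorithm (Li 2009), run with such a planner, is near optimal on all but polynomially many steps.

The existing proofs we know of follow the "explore or exploit" pattern. They fix a time, compare the agent with a stationary policy over a finite window, and show that a poor value makes a discovery likely within that window. They then count the windows with a concentration inequality.

This paper gives a proof that looks only one step ahead. We (1) show that, with high probability, every model the planner sees is accurate wherever it makes a prediction, (2) check that such a model is optimistic, and (3) prove and sum a recursion for the gap between the model's value and the agent's value. Beyond the definitions, we use only the Bellman equations and Markov's inequality.

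## Learning an Optimistic Model

We begin with the performance criterion and the learning algorithm.

### MDPs and Sample Complexity

Let $M=\langle S,A,R,T,\gamma\rangle$ be a finite Markov Decision Process (MDP) with discount factor $0\le\gamma<1$, optimal value functions $Q^*$ and $V^*$, and a compact representation of size $|M|$. After a shift, rewards lie in $[0,R_{\max}]$. We choose units so that $V_{\max}=R_{\max}/(1-\gamma)=1$, so **all values lie in $[0,1]$**. To restore the original units, replace $\epsilon$ by $\epsilon/V_{\max}$ in our bounds.

Write $\mathbb E_t$ for expectation given the history up to the agent's arrival in state $s_t$, including the learner's current state. The agent's value at time $t$ is

$$U_t=V_t^{\mathcal A}(s_t)=\mathbb E_t\sum_{k\ge0}\gamma^kR(s_{t+k},a_{t+k}).$$

By the tower rule,

$$U_t=\mathbb E_t\big[R(s_t,a_t)+\gamma U_{t+1}\big].\tag{1}$$

**Definition 1** (Kakade 2003; Strehl, Li, and Littman 2009). *Step $t$ is a **mistake** if $U_t<V^*(s_t)-\epsilon$. An algorithm is **PAC-MDP** if, for all $\epsilon>0$ and $0<\delta<1$, with probability at least $1-\delta$ its number of mistakes is bounded by a polynomial in $1/\epsilon$, $1/\delta$, $1/(1-\gamma)$, and $|M|$.*

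### KWIK Learners and KWIK-Rmax

A KWIK learner $KL$ receives state–action pairs from an adaptive adversary. On input $(s,a)$, it either predicts a reward $\hat R(s,a)\in[0,R_{\max}]$ and a next-state distribution $\hat T(s,a,\cdot)$, or answers $\perp$. Only after $\perp$ does it observe a sampled reward and next state. A prediction is *$\eta$-accurate* if

$$|\hat R(s,a)-R(s,a)|+\|\hat T(s,a,\cdot)-T(s,a,\cdot)\|_1\le\eta .$$

The KWIK guarantee with parameters $(\eta,\delta')$ is that, with probability at least $1-\delta'$, all predictions are $\eta$-accurate and at most $B(\eta,\delta')$ answers are $\perp$. Here $B$ is polynomial in $|M|$, $1/\eta$, and $1/\delta'$.

Using $KL$ as a generative model involves two conventions, which are implicit in the original theorem. First, its current predictions can be consulted without altering them, so they change only after an observation.¹ Second, querying, sampling from, or updating $KL$ takes time at most $C_{KL}$, which depends on $|M|$ and the accuracy parameters rather than on $|S|$.

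Call a pair *unknown* at time $t$ if $KL$ would answer $\perp$ on it, and *known* otherwise. The optimistic model $M_t$ uses the learner's predictions on known pairs. An unknown pair pays $R_{\max}$ and leads to an absorbing state that pays $R_{\max}$ forever, so its value is $V_{\max}=1$. The model is never built explicitly, since one query to $KL$ yields a sample from it.

**Algorithm 1** KWIK-Rmax with a sample-based planner $P$ (Li 2009; Walsh, Goschin, and Littman 2010)

For $t=0,1,2,\dots$:

1. Obtain $a_t$ by running $P$ from $s_t$, with fresh randomness and generative access to $M_t$.
2. Execute $a_t$, and observe the reward and $s_{t+1}$.
3. If $(s_t,a_t)$ was unknown, give $KL$ this input and observation.

Call $M_t$ *accurate* if its predictions on all known pairs are $\eta$-accurate. Call step $t$ **sound** if $M_0,\dots,M_t$ are accurate and at most $B$ earlier steps executed an unknown pair. The history at time $t$ determines whether step $t$ is sound.

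**Proposition 1.** *With probability at least $1-\delta'$, every step is sound.*

*Proof.* Consider an adversary that simulates Algorithm 1. It samples the outcomes of known pairs from $M$. It presents each executed unknown pair to $KL$ and uses the resulting observation as the outcome. If some $M_t$ is inaccurate, it presents a pair that witnesses this and stops. Any unsound step therefore produces an inaccurate prediction or more than $B$ answers of $\perp$. By the KWIK guarantee, this has probability at most $\delta'$. □

¹ The adversary may consult these predictions too, as the planner does when it selects the learner's next input. For a deterministic learner this adds no power, since the adversary can recompute them.

## Planning by Sampling

We use the planner requirement of Walsh, Goschin, and Littman (2010).

**Definition 2.** *An **efficient state-independent planner** takes an accuracy $\eta>0$, a state $s$, and generative access to an MDP $M'$. It returns a random action whose distribution $\pi(s,\cdot)$ satisfies*

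$$\sum_a\pi(s,a)\,Q^*_{M'}(s,a)\ge V^*_{M'}(s)-\eta .$$

*Its running time $C_P$, counting each query as one operation, is independent of the number of states and at most exponential in the remaining parameters.*

This requirement holds whenever $\pi$ is an $\eta$-optimal policy, because $Q^\pi_{M'}\le Q^*_{M'}$. A planner that may fail with probability $p$ on each call meets it with accuracy $\eta+p$. We use only this average guarantee, so we need no union bound over calls to the planner.

## Learning and Planning Together

We can now state the theorem of Walsh, Goschin, and Littman, with explicit parameters.

**Theorem 1.** *Let $\eta=\epsilon(1-\gamma)/6$. Run Algorithm 1 with a planner satisfying Definition 2 at accuracy $\eta$ and a KWIK learner with parameters $(\eta,\delta/2)$, and put $B=B(\eta,\delta/2)$. With probability at least $1-\delta$, the number of mistakes is at most*

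$$\frac{4(B+1)}{\epsilon\,\delta\,(1-\gamma)} .$$

*The algorithm is therefore PAC-MDP. Its computation per step is $O(C_PC_{KL})$, which grows with $|M|$ rather than $|S|$.*

### Proof of Theorem 1

Let $Q_t$ and $V_t$ be the optimal value functions of $M_t$. They take values in $[0,1]$, and $Q_t=1$ on unknown pairs. If step $t$ is sound and $(s,a)$ is known, the Bellman equation of $M_t$ and the accuracy of its predictions give

$$\Big|Q_t(s,a)-R(s,a)-\gamma\sum_{s'}T(s,a,s')V_t(s')\Big|\le\eta .\tag{2}$$

Each direction of (2) yields one lemma. The first is the usual optimism property.

**Lemma 1.** *If step $t$ is sound, then $V_t(s)\ge V^*(s)-\epsilon/6$ for all $s\in S$.*

*Proof.* Let $D=\max\{0,\max_{s,a}(Q^*(s,a)-Q_t(s,a))\}$, so that $V^*-V_t\le D$. On unknown pairs, $Q^*-Q_t\le0$. On known pairs, (2) and the Bellman equation of $M$ give $Q^*-Q_t\le\eta+\gamma D$. Hence $D\le\eta+\gamma D$, and $D\le\eta/(1-\gamma)=\epsilon/6$. □

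The second lemma compares the model's value with the agent's. The planner and the model may each lose $\eta$ per step, so we allow a discounted total of $c=2\eta/(1-\gamma)=\epsilon/3$ and track only the excess. On sound steps, define

$$g_t=\max\{0,\;V_t(s_t)-U_t-c\},\qquad b_t=\mathbf 1\{(s_t,a_t)\text{ is unknown}\}.$$

On unsound steps, put $g_t=b_t=0$. Then $0\le g_t\le1$. Also, $\sum_tb_t\le B+1$ on *every* run, because no step is sound once unknown pairs have been executed $B+1$ times.

**Lemma 2.** *For every $t$,*

$$g_t\le\mathbb E_t\big[b_t+\gamma(1-b_t)\,g_{t+1}\big].$$

*Proof.* The right side is nonnegative, so it suffices to bound $V_t(s_t)-U_t-c$ on a sound step. Definition 2 gives $V_t(s_t)\le\mathbb E_t[Q_t(s_t,a_t)]+\eta$. Together with (1), this yields

$$V_t(s_t)-U_t-c\le\mathbb E_t[X],\quad\text{where }X=Q_t(s_t,a_t)-R(s_t,a_t)-\gamma U_{t+1}+\eta-c .$$

Condition further on $a_t$, which determines $b_t$.

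If $b_t=1$, then $X\le1$, since $Q_t\le1$ and $\eta\le c$.

If $b_t=0$, the learner is not updated, so $V_{t+1}=V_t$ and step $t+1$ is sound. By (2), the conditional mean of $X$ is at most that of

$$\gamma\big(V_{t+1}(s_{t+1})-U_{t+1}\big)+2\eta-c=\gamma\big(V_{t+1}(s_{t+1})-U_{t+1}-c\big)\le\gamma g_{t+1}.$$

Averaging over $a_t$ proves the lemma. □

It remains to count the mistakes. Lemma 2 gives $\mathbb E g_t\le\mathbb E b_t+\gamma\,\mathbb E g_{t+1}$. Since the $g_t$ are bounded, iterating gives $\mathbb E g_t\le\sum_{k\ge0}\gamma^k\,\mathbb E b_{t+k}$. Summing over $t$,

$$\mathbb E\sum_tg_t\le\frac{B+1}{1-\gamma}.\tag{3}$$

By Lemma 1, a mistake on a sound step has $g_t>\epsilon-\epsilon/6-\epsilon/3=\epsilon/2$. The number $N$ of such mistakes therefore satisfies

$$N\le\frac2\epsilon\sum_tg_t.\tag{4}$$

By (3), (4), and Markov's inequality, $N$ exceeds the stated bound with probability at most $\delta/2$. By Proposition 1, $N$ counts all mistakes except with probability at most $\delta/2$.

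Finally, each step consists of one call to $P$, which makes at most $C_P$ queries to $KL$, followed by one more query and at most one update. This takes time $O(C_PC_{KL})$ and completes the proof of Theorem 1. □

### A Sharper Bound

Definition 1 allows polynomial dependence on $1/\delta$, but the standard analysis achieves logarithmic dependence. The same recursion gives this as well.

**Proposition 2.** *In the setting of Theorem 1, with probability at least $1-\delta$ the number of mistakes is at most*

$$\frac{4}{\epsilon(1-\gamma)}\Big(B\ln2+\ln\frac8\delta\Big).$$

*Proof.* Let $\lambda=(1-\gamma)/2$ and

$$Z_t=(2-\gamma g_t)\prod_{i<t}2^{-b_i}e^{\lambda g_i}.$$

Checking the two values of $b_t$ shows that $(2-\gamma g_{t+1})2^{-b_t}\le2-b_t-\gamma(1-b_t)g_{t+1}$. By Lemma 2,

$$\mathbb E_t\big[(2-\gamma g_{t+1})2^{-b_t}\big]\le2-g_t\le(2-\gamma g_t)(1-\lambda g_t)\le(2-\gamma g_t)e^{-\lambda g_t}.$$

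Thus $\mathbb E_tZ_{t+1}\le Z_t$, and so $\mathbb EZ_t\le2$. Since $Z_t\ge2^{-(B+1)}\exp(\lambda\sum_{i<t}g_i)$, monotone convergence gives

$$\mathbb E\exp\Big(\lambda\sum_tg_t\Big)\le2^{B+2}.$$

By Markov's inequality, $\lambda\sum_tg_t\le B\ln2+\ln(8/\delta)$ with probability at least $1-\delta/2$. Now apply (4) and Proposition 1. □

Some authors define mistakes using the value $V^{\pi_t}(s_t)$ in $M$ of the stationary policy $\pi_t$ that the planner induces on $M_t$. Both bounds hold with this choice of $U_t$. In (1) and in the definition of $X$, replace $U_{t+1}$ by $V^{\pi_t}(s_{t+1})$. This quantity is nonnegative, and it equals $U_{t+1}$ whenever the learner is not updated, which is all that Lemma 2 uses.

## Related Work and Conclusions

The explore-or-exploit argument goes back to Kearns and Singh (2002), Brafman and Tennenholtz (2002), and Kakade (2003). Strehl, Li, and Littman (2006; 2009) turned it into a general PAC-MDP theorem, which Li (2009) and Li et al. (2011) applied to KWIK-Rmax. Walsh, Goschin, and Littman (2010) sketched the changes needed for stochastic planners. Szita and Szepesvári (2011) extended the KWIK-Rmax guarantee to agnostic learners, again using a truncated horizon and concentration.

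Written out in full, the standard route needs optimism and five further ingredients:

1. an auxiliary "known" MDP;
2. a simulation lemma for stochastic policies;
3. a bound on the error from truncating the horizon;
4. a comparison of trajectories up to the first unknown pair;
5. a concentration bound over windows of time.

Here Lemma 2 and the sum (3) replace all five. Truncating the horizon also costs the standard bounds a factor of $\ln\frac1{\epsilon(1-\gamma)}$, which Proposition 2 avoids.

The ideas in our proof have precedents. Lemma 1 is the textbook contraction argument, and Proposition 2 uses the standard exponential supermartingale method. Bounding a sum of value gaps by $\gamma$ times itself plus error terms is a technique from discounted regret analysis (Liu and Su 2020; He, Zhou, and Gu 2021). Summing the loss in excess of a tolerance is close to the total cost of exploration of Pazis and Parr (2016). Zhang, Zhou, and Ji (2021) bound sample complexity through clipped Bellman errors, although their reduction still unrolls a finite horizon and applies concentration.

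Our contribution is to place both the tolerance and the learner's possible failure inside one recursion. Subtracting the tolerance makes the gaps summable over an infinite run. Cutting the recursion at each unknown pair means that we never compare successive models, and never condition on the learner's future success. Because Lemma 2 already averages over the agent's action, a sample-based planner needs no more analysis than an exact one.
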